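# Distributed Channel Synthesis under Rényi Divergences of All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed channel synthesis, a sender observes a memoryless source and uses a fixed-length message and common randomness to imitate a given memoryless channel. Yu and Tan asked which rate pairs suffice when the error is measured by a Rényi divergence. We answer this question for all finite alphabets and all orders in $[-\infty,\infty]$. We give a single-letter formula for the least normalized divergence at every rate pair, and show that the normalized and unnormalized divergences have the same admissible region. For orders in $(0,1)$ this is Cuff's region. For orders above one, every input distribution imposes a constraint of its own. As a consequence, suppose that the channel is strictly positive, the input does not achieve capacity, and common randomness is plentiful. Then the least communication rate equals the mutual information for positive orders up to a critical order in $(1,\infty)$, exceeds it afterwards, and equals the capacity at order $\infty$. For the binary symmetric channel with uniform input, we find the region explicitly at every order above one.

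## I. Introduction

How many bits must a sender transmit, and how many random bits must it share with a receiver, to imitate a noisy channel? This is the *distributed channel synthesis* problem. With unlimited common randomness, it is answered by the reverse Shannon theorem [1]. Cuff [2] and Bennett et al. [3] found the tradeoff between the communication rate $R$ and the common randomness rate $R_0$ under the total variation (TV) distance. For a target distribution $\pi_{XY}$, the admissible region is

$$\mathcal R_{\mathsf{Cuff}}=\bigcup_{Q_{WXY}:\,Q_{XY}=\pi_{XY},\;X-W-Y}\big\{(R,R_0):\ R\ge I(X;W),\ R+R_0\ge I(XY;W)\big\}.\tag{1}$$

At $R_0=0$, the least rate is Wyner's common information [4].

The TV distance ignores rare events, whereas Rényi divergences of order above one do not. Yu and Tan [5] brought Rényi divergences into Wyner's source simulation problem and showed that orders in $(0,1]$ leave Wyner's rate unchanged. The same claim for orders in $(1,2]$ was later replaced by upper and lower bounds [6]. In the conclusion of [5], they singled out one related problem as the most interesting: to find the analogue of (1) under the Rényi divergence.

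Several neighboring problems have been solved. Yu and Tan [7] studied exact synthesis with variable-length messages and settled the doubly symmetric binary source. Yu [8] recently obtained the single-letter region of that problem for all finite sources. He also evaluated the Rényi common information of the doubly symmetric binary source and considered negative orders [9]. With unlimited common randomness, Li, Li, and Yu [10] treated channel simulation under Rényi divergences, and Oufkir et al. [11] studied its exponents. Cubitt et al. [12] treated exact fixed-length synthesis with no common randomness or an unlimited amount. None of these works gives the tradeoff asked for in [5].

### A. Main Contributions

We determine this tradeoff for all finite alphabets and all orders (Theorem 2). It follows from a formula for the least normalized divergence at every rate pair (Theorem 1), whose converse holds at every blocklength with no error term.

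For orders above one, the region itself involves this more general formula. A variable-length code can describe an atypical input verbatim at negligible cost, but a fixed-length code cannot. Inputs of type $Q$ may be synthesized badly, but only by an amount that their small probability can absorb. So the region is cut out by one constraint for each $Q$. This produces a phase transition in the order (Theorem 3). It also gives the exact decay exponent of the divergence near boundary points set by atypical inputs, for strictly positive channels (Theorem 4). Theorem 5 evaluates the region for the binary symmetric channel with uniform input.

We borrow three tools. The converse for orders above one uses Yu's opposite-order coupling [8]. The converse for orders below one is a change of measure in the style of Tyagi and Watanabe [13]. The code for typical inputs combines the likelihood encoder [2] with the truncated product distributions of [5]. The main additions are the treatment of atypical inputs, pointwise bounds on the synthesized channel that serve all orders, and two convexity arguments, which give the cardinality bound and the binary solution.

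### B. Notation

Alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for the $\ell_1$ norm, $[t]^+=\max\{t,0\}$, and $h$ for the binary entropy. For an input distribution $Q$ and a channel $V$, the joint distribution is $QV$ and the mutual information is $I(Q,V)$. Length-$n$ sequences are written $X^n$ or $\mathbf x$. The type of $\mathbf x$ is $\hat T_{\mathbf x}$, and $\mathcal T_T$ is the class of a type $T$. The relations $\doteq$, $\lesssim$ and $\gtrsim$ hold up to factors polynomial in $n$. We use the standard estimates of the method of types [14].

For real $s\notin\{-1,0\}$, the Rényi divergence of order $1+s$ is

$$D_{1+s}(P\|\pi):=\frac{\operatorname{sgn}(1+s)}{s}\log\sum_z P(z)^{1+s}\pi(z)^{-s}.$$

Terms with $P(z)=\pi(z)=0$ are omitted, and a negative power of zero is $\infty$. Further, $D_1=D$ is the relative entropy, $D_0(P\|\pi)=-\log\pi(\operatorname{supp}P)$, $D_\infty(P\|\pi)=\log\max P/\pi$, and $D_{-\infty}(P\|\pi)=\log\max\pi/P$. We put

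$$\beta:=1+1/s,\qquad\text{with }1/s:=0\text{ for }s=\pm\infty.$$

For $s<0$ with $s\neq-1$, we have $D_{1+s}(P\|\pi)=|\beta|D_{-s}(\pi\|P)$. Negative orders therefore describe the divergence in the reverse direction.

Let $\Lambda(T):=D(T\|\pi)-\beta D(T\|P)$. The Gibbs variational principle gives the standard formula

$$D_{1+s}(P\|\pi)=\begin{cases}\max_{T\ll P}\Lambda(T),&s\in(0,\infty],\\ \min_T\Lambda(T),&s\in(-1,0),\\ \max_{T\ll\pi}\,\{-\Lambda(T)\},&s\in[-\infty,-1).\end{cases}\tag{2}$$

### C. Problem Formulation

Let $\pi_{XY}=\pi_XV$. Without loss of generality, $\pi_X$ has full support and $|\mathcal X|\ge2$. The sender observes $X^n\sim\pi_X^n$. Both terminals observe an independent variable $K$, uniform on $e^{nR_0}$ values. An $(n,R,R_0)$ *synthesis code* consists of a random encoder $P_{M|X^nK}$, where $M$ takes $e^{nR}$ values, and a random decoder $P_{Y^n|MK}$. In constructions we ignore the rounding of these sizes to integers. The synthesized channel is

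$$P(\mathbf y|\mathbf x):=e^{-nR_0}\sum_{k,m}P(m|\mathbf x,k)\,P(\mathbf y|m,k).$$

With $P_{X^nY^n}:=\pi_X^nP$, we abbreviate

$$\mathsf D_s:=D_{1+s}(P_{X^nY^n}\|\pi_{XY}^n),\qquad \Delta_s(\mathbf x):=D_{1+s}\big(P(\cdot|\mathbf x)\,\|\,V^n(\cdot|\mathbf x)\big).$$

Thus $e^{s\mathsf D_s}=\mathbb E\,e^{s\Delta_s(X^n)}$ for $s\in(0,\infty)$, while $\mathsf D_0=\mathbb E\Delta_0(X^n)$ and $\mathsf D_\infty=\max_{\mathbf x}\Delta_\infty(\mathbf x)$.

A sequence of codes *has rates* $(R,R_0)$ if the upper limits of its two rates are at most $R$ and $R_0$. The *unnormalized region* $\mathcal R_{1+s}$ consists of the pairs in $[0,\infty)^2$ for which some such sequence has $\mathsf D_s\to0$. The *normalized region* $\widetilde{\mathcal R}_{1+s}$ requires only $\frac1n\mathsf D_s\to0$.

Order zero is trivial, since a decoder with uniform output attains divergence zero at rates $(0,0)$. From now on, $s\ne-1$.

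## II. Main Results

Fix $(R,R_0)$. For a distribution $T=T_{WXY}$, define

$$\begin{aligned}d(T)&:=D(T_{XY}\|T_XV),\\ c(T)&:=[I_T(XY;W)-R-R_0]^+,\\ \ell(T)&:=I_T(X;Y|W)+[I_T(X;W)-R]^+.\end{aligned}$$

A *test distribution* for an input distribution $Q$ is a Markov distribution $Q_{WXY}=Q\,Q_{W|X}Q_{Y|W}$. Its set of *couplings* is

$$\mathcal C:=\{T:\ T_{WX}=Q_{WX},\ T_{WY}=Q_{WY}\}.$$

For $s\in(0,\infty]$, define

$$f_s(Q):=\min_{Q_{WXY}:\,I(X;W)\le R}\ \max_{T\in\mathcal C}\ \big\{d(T)+c(T)-\beta I_T(X;Y|W)\big\},\tag{3}$$

where the minimum is over test distributions for $Q$. Let $f_0(Q)$ be the minimum of $d(Q_{WXY})+c(Q_{WXY})$ over the same set. Also define

$$g(T_{XY}):=\min_{T_{W|XY}:\,I_T(XY;W)\le R+R_0}\ell(T),\qquad R_{\mathsf z}:=\sup_Q\ \min_{V':\,QV'\ll QV}I(Q,V').$$

Note that $R_{\mathsf z}=0$ if $V$ is strictly positive. Finally, let

$$F_s(R,R_0):=\begin{cases}\sup_Q\big\{f_s(Q)-\frac1sD(Q\|\pi_X)\big\},&s\in(0,\infty],\\[2pt] f_0(\pi_X)\text{ if }R\ge R_{\mathsf z},\text{ and }\infty\text{ otherwise},&s=0,\\[2pt] \min_T\big\{d(T)+c(T)+|\beta|\ell(T)+\frac1{|s|}D(T_X\|\pi_X)\big\},&s\in(-1,0),\\[2pt] \sup_{T_{XY}\ll\pi_{XY}}\big\{\beta g(T_{XY})-d(T)-\frac1{|s|}D(T_X\|\pi_X)\big\},&s\in[-\infty,-1).\end{cases}\tag{4}$$

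By Lemma 1 below, all minima over $W$ are attained with $|\mathcal W|\le|\mathcal X||\mathcal Y|+3$.

**Theorem 1 (Optimal Rényi Divergence).** *Let $s\in[-\infty,\infty]\setminus\{-1\}$.*

1. *Every $(n,R,R_0)$ code satisfies $\frac1n\mathsf D_s\ge F_s(R,R_0)$. Every sequence of codes with rates $(R,R_0)$ satisfies $\liminf\frac1n\mathsf D_s\ge F_s(R,R_0)$.*
2. *For every $(R,R_0)$, some sequence of codes with these rates satisfies $\frac1n\mathsf D_s\to F_s(R,R_0)$.*

**Theorem 2 (Rényi Rate Regions).** *For the same values of $s$, we have $\mathcal R_{1+s}=\widetilde{\mathcal R}_{1+s}=\{F_s=0\}$. Explicitly, $(R,R_0)$ belongs to this region if and only if*

$$\begin{cases}f_s(Q)\le\frac1sD(Q\|\pi_X)\ \text{ for all }Q,&s\in(0,\infty],\\[2pt] (R,R_0)\in\mathcal R_{\mathsf{Cuff}}\ \text{ and }\ R\ge R_{\mathsf z},&s=0,\\[2pt] (R,R_0)\in\mathcal R_{\mathsf{Cuff}},&s\in(-1,0),\\[2pt] \beta g(T_{XY})\le d(T)+\frac1{|s|}D(T_X\|\pi_X)\ \text{ for all }T_{XY}\ll\pi_{XY},&s\in[-\infty,-1).\end{cases}\tag{5}$$

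*Furthermore, for each such pair and each $\eta>0$, there are $(n,R+\eta,R_0)$ codes for which $\mathsf D_s\to0$ exponentially fast.*

*Remark 1.* For $s>0$, the formula is the value of a game with three moves. Nature picks the input type $Q$ and pays $\frac1sD(Q\|\pi_X)$. The designer picks the encoding and decoding channels. Nature then couples the randomness of the two terminals and pays $\beta I_T(X;Y|W)$.

*Remark 2.* Even at $R_0=0$, the problem differs from source simulation, because the input is imposed on the sender. For the identity channel, the least rate is $H(X)$ for $s\in(-1,0)$ and $R_{\mathsf z}=\log|\mathcal X|$ for all $s\ge0$.

To describe the zeros of $f_s$, define for a test distribution

$$\Gamma_s:=I(X;W)-H(Y|W)+\max_{T\in\mathcal C}\Big\{\mathbb E_T\log\frac1{V(Y|X)}-\frac1sI_T(X;Y|W)\Big\}.\tag{6}$$

When $Q_{XY}=\pi_{XY}$, this is the functional in the upper bound of [6]. The following lemma is proved in Appendix C.

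**Lemma 1.** *The following hold, with $s\in(0,\infty]$ in parts 2–4.*

1. *All minima over $W$ above are attained with $|\mathcal W|\le|\mathcal X||\mathcal Y|+3$. The quantities $f_s(Q)$, $g(T_{XY})$ and $F_s$ are nonincreasing and lower semicontinuous in $(R,R_0)$.*
2. *We have $f_s(Q)\ge0$, with equality if and only if some test distribution satisfies $Q_{XY}=QV$, $I(X;W)\le R$ and $\Gamma_s\le R+R_0$.*
3. *Let $\eta>0$ and $\lambda=\min\{\frac12,\eta/\log|\mathcal X|\}$. Raising $R$ to $R+\eta$ multiplies $f_s(Q)$ and $g(T_{XY})$ by at most $1-\lambda$. If all entries of $V$ are at least $e^{-L}$ and $t\in(0,1)$, then lowering $R$ to $(1-t)R$ increases $f_s(Q)$ by at most $tL$.*
4. *As $s\downarrow0$, we have $f_s(Q)\to f_0(Q)$. If $Q_{XY}=QV$, then also $\Gamma_s\to I(XY;W)$.*

*Remark 3.* At $s=\infty$, the condition in part 2 describes the variable-length exact synthesis region of the source $QV$ [8, Theorem 4]. Hence $\mathcal R_\infty$ is the intersection of these regions over all $Q$.

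The next theorem shows that the constraints with $Q\ne\pi_X$ cannot be dropped. Let $R_s^*(R_0)$ be the least $R$ with $(R,R_0)\in\mathcal R_{1+s}$, and let

$$E_{\mathsf{sp}}(R,Q):=\min_{V':\,I(Q,V')\le R}D(QV'\|QV)$$

be the sphere-packing exponent.

**Theorem 3 (Plentiful Common Randomness).** *Let $R_0\ge\log|\mathcal Y|$. Write $I:=I(\pi_X,V)$, and let $C$ be the capacity of $V$.*

1. *For $s\in(0,\infty]$, $R_s^*(R_0)$ is the least $R$ such that $E_{\mathsf{sp}}(R,Q)\le\frac1sD(Q\|\pi_X)$ for all $Q$. In particular, $R^*_\infty(R_0)=C$.*
2. *If $V$ is strictly positive and $I<C$, then*
$$s^*:=\inf_{Q:\,E_{\mathsf{sp}}(I,Q)>0}\frac{D(Q\|\pi_X)}{E_{\mathsf{sp}}(I,Q)}$$
*lies in $(0,\infty)$. Moreover, $R_s^*(R_0)=I$ for $s\in(-1,s^*]$, and $R_s^*(R_0)>I$ for $s>s^*$.*
3. *For $s=-\alpha<-1$, $R_s^*(R_0)$ is Sibson's information*
$$\frac\alpha{\alpha-1}\log\sum_y\Big(\sum_x\pi_X(x)V(y|x)^\alpha\Big)^{1/\alpha},$$
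*read as $\log\sum_y\max_xV(y|x)$ at $\alpha=\infty$.*

Part 3 is a fixed-input counterpart of the Rényi simulation rates in [10]. When atypical inputs set the boundary of the region, they also determine how fast the divergence vanishes.

**Theorem 4 (Exact Exponent near the Boundary).** *Let $V$ be strictly positive, $s\in(0,\infty)$, and $R^*:=R_s^*(R_0)$. Suppose that $f_s(\pi_X)=0$ at $(R',R_0)$ for some $R'<R^*$. Then for all $R>R^*$ sufficiently close to $R^*$, the largest value of $\liminf-\frac1n\log\mathsf D_s$ over sequences of codes with rates $(R,R_0)$ is*

$$E(R):=\inf_{Q:\,f_s(Q)>0}\{D(Q\|\pi_X)-sf_s(Q)\}.$$

The hypothesis holds, for example, in part 2 of Theorem 3 whenever $s^*<s<\infty$.

**Theorem 5 (Binary Symmetric Channel).** *Let $V$ be the binary symmetric channel with crossover probability $p\in(0,\frac12)$, let $\pi_X$ be uniform, and let $s\in(0,\infty]$. Then $(R,R_0)\in\mathcal R_{1+s}$ if and only if there are $a,b\in[0,p]$ with $a+b-2ab=p$ such that*

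$$R\ge\log2-h(a)$$

*and*

$$R+R_0\ge\log\frac2{1-p}-\beta\big(h(a)+h(b)\big)+\max_{0\le t\le\min\{a,b\}}\Big\{(a+b-2t)\log\frac{1-p}p+\frac1sH(t,\,a-t,\,b-t,\,1-a-b+t)\Big\}.$$

At $s=\infty$ this is the exact synthesis region of [7]. For $a=b$, the second bound is the expression that appears for source simulation in [6], [9].

The converse part of Theorem 1 is proved in Section III and the achievability part in Appendix A. Theorems 3 and 4 are proved in Section IV. Theorems 2 and 5 are proved in Appendices B and D.

## III. Converse Proof of Theorem 1

By Lemma 1(1), it suffices to treat a single $(n,R,R_0)$ code. Put $Z=(M,K)$, and let $J$ be an independent index, uniform on $\{1,\dots,n\}$.

We use the following observation twice. Let $\widetilde T$ be a distribution of $(Z,X^n,Y^n)$. Let $T$ be a distribution of $(W,X,Y)$ such that $T_{XY}$ is the distribution of $(X_J,Y_J)$ under $\widetilde T$, and such that $H_{\widetilde T}(X^nY^n|Z)=nH_T(XY|W)$. Then

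$$H_{\widetilde T}(X^nY^n)\le n\min\{H_T(XY),\ R+R_0+H_T(XY|W)\}=n\big(H_T(XY)-c(T)\big).$$

Therefore

$$D(\widetilde T_{X^nY^n}\|\pi_{XY}^n)\ge n\big(D(T_X\|\pi_X)+d(T)+c(T)\big).\tag{7}$$

### A. Orders at Least One

**Lemma 2.** *For $s\in[0,\infty]$ and every $Q$, we have $\mathbb E_{Q^n}\Delta_s(X^n)\ge nf_s(Q)$.*

*Proof.* Feed the code with $X^n\sim Q^n$, and let $\widetilde P$ be the resulting distribution of $(Z,X^n,Y^n)$. Let $Q_{WXY}$ be the distribution of

$$W=(J,Z,X^{J-1},Y_{J+1}^n),\qquad X=X_J,\qquad Y=Y_J.\tag{8}$$

Since $X^n-Z-Y^n$ is a Markov chain, for $w=(i,z,x^{i-1},y_{i+1}^n)$ we have

$$Q(x_i,y_i|w)=\widetilde P(x_i|z,x^{i-1})\,\widetilde P(y_i|z,y_{i+1}^n).\tag{9}$$

So $Q_{WXY}$ is a test distribution for $Q$. It is feasible in (3), because

$$nI(X;W)=I(X^n;Z)=I(X^n;M|K)\le nR.$$

Take any $T\in\mathcal C$. Following Yu [8], define

$$\widetilde T(z,x^n,y^n):=\widetilde P(z)\prod_{i=1}^nT(x_i,y_i\,|\,i,z,x^{i-1},y_{i+1}^n).\tag{10}$$

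Here we fix versions of the two conditional distributions on the right of (9), and let $T(\cdot|w)$ be their product when $w$ has probability zero.

Sum (10) over $y_1,\dots,y_{i-1}$ in this order, and then over $x_n,\dots,x_{i+1}$ in this order. At each step the summed variable occurs in only one remaining factor. By (9), the result is

$$\widetilde P(z)\,\widetilde P(x^{i-1}|z)\,\widetilde P(y_{i+1}^n|z)\;T(x_i,y_i\,|\,i,z,x^{i-1},y_{i+1}^n).$$

Hence $\widetilde T$ is a probability distribution, under which the triple (8) has distribution $T$. The case $i=n$ shows that $\widetilde T_{X^n}=Q^n$. Taking expected logarithms in (10) gives

$$H_{\widetilde T}(X^nY^n|Z)=nH_T(XY|W),\qquad D(\widetilde T\|\widetilde P)=nI_T(X;Y|W).$$

Let $s>0$. Apply (2) to $\widetilde T_{Y^n|X^n=\mathbf x}$ for each $\mathbf x$, and average over $Q^n$:

$$\begin{aligned}\mathbb E_{Q^n}\Delta_s(X^n)&\ge D(\widetilde T_{X^nY^n}\|Q^nV^n)-\beta D(\widetilde T_{X^nY^n}\|\widetilde P_{X^nY^n})\\&\ge n\big(d(T)+c(T)-\beta I_T(X;Y|W)\big).\end{aligned}$$

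The second step uses (7) and data processing. Maximizing over $T$ proves the lemma. For $s=0$, take $T=Q_{WXY}$. Then $\widetilde T=\widetilde P$, and (7) alone gives the claim. ∎

For $s\in(0,\infty)$, the Gibbs principle now yields

$$s\mathsf D_s=\log\mathbb E_{\pi_X^n}e^{s\Delta_s}\ge s\,\mathbb E_{Q^n}\Delta_s-nD(Q\|\pi_X)\ge n\big(sf_s(Q)-D(Q\|\pi_X)\big).$$

Thus $\mathsf D_s\ge nF_s$. For $s=\infty$, this follows directly from Lemma 2.

For $s=0$, Lemma 2 gives $\mathsf D_0\ge nf_0(\pi_X)$. If $\mathsf D_0$ is finite, then every $\Delta_0(\mathbf x)$ is finite, so $f_0(Q)<\infty$ for every $Q$. Since $I(X;Y)\le I(X;W)$ for a test distribution, this forces $R\ge R_{\mathsf z}$.

### B. Orders Below One

Take any $\widetilde T_{X^nY^n}\ll P_{X^nY^n}$, and extend it by $P_{Z|X^nY^n}$ to a distribution $\widetilde T$. Let $T$ be the distribution of $(W,X_J,Y_J)$ under $\widetilde T$, where now $W=(J,Z,X^{J-1},Y^{J-1})$. By the chain rule, (7) applies.

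**Lemma 3.** $D(\widetilde T_{X^nY^n}\|P_{X^nY^n})\ge n\big(D(T_X\|\pi_X)+\ell(T)\big)$.

*Proof.* The left side equals $D(\widetilde T\|P_{ZX^nY^n})$. Expand it by the chain rule in the order $K,X^n,M,Y^n$, and drop the terms for $K$ and $M$. With $n$-letter quantities computed under $\widetilde T$, what remains is at least

$$nD(T_X\|\pi_X)+\big(nH_T(X)-H(X^n|K)\big)+I(X^n;Y^n|Z).\tag{11}$$

Put $n\delta:=H(X^n|Z)-nH_T(X|W)\ge0$. Since $H(Y^n|Z)\ge nH_T(Y|W)$ and $H(X^nY^n|Z)=nH_T(XY|W)$, the last term of (11) is at least $n(I_T(X;Y|W)+\delta)$. Also,

$$H(X^n|K)\le\min\{nH_T(X),\ H(X^n|Z)+nR\},$$

so the middle term is at least $n[I_T(X;W)-R-\delta]^+$. The two bounds add up to at least $n\ell(T)$. ∎

For $s\in(-1,0)$, we may assume $\mathsf D_s<\infty$ and take $\widetilde T_{X^nY^n}$ to be the minimizer in (2). Since $1+|\beta|=1/|s|$, (7) and Lemma 3 give $\mathsf D_s\ge nF_s$.

For $s<-1$, fix $T_{XY}\ll\pi_{XY}$ and take $\widetilde T_{X^nY^n}=T_{XY}^n$. If this is not dominated by $P_{X^nY^n}$, then $\mathsf D_s=\infty$. Otherwise,

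$$nI_T(XY;W)=I(X^nY^n;Z)\le n(R+R_0),$$

so $\ell(T)\ge g(T_{XY})$. Now (2) and Lemma 3 give $\mathsf D_s\ge nF_s$. This completes the converse.

## IV. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

Choosing $T=Q_{WXY}$ in (3) and using $I(X;Y)\le I(X;W)$ gives $f_s(Q)\ge E_{\mathsf{sp}}(R,Q)$. For $W=Y$ the coupling is unique, and $c=0$ because $R_0\ge\log|\mathcal Y|$. Hence $f_s(Q)=E_{\mathsf{sp}}(R,Q)$, and part 1 follows from Theorem 2.

For part 2, Theorem 2 and part 1 leave only the claim $0<s^*<\infty$. A capacity-achieving $Q$ has $E_{\mathsf{sp}}(I,Q)>0$, so $s^*<\infty$. Next, $I>0$ because $C>0$ and $\pi_X$ has full support. With $B:=\max_xD(V(\cdot|x)\|\pi_Y)$,

$$I(Q,V)\le\sum_xQ(x)D(V(\cdot|x)\|\pi_Y)\le I+B\|Q-\pi_X\|.$$

Let $t=\min\{1,B\|Q-\pi_X\|/I\}$ and $V'=(1-t)V+t\pi_Y$. By convexity, $I(Q,V')\le(1-t)I(Q,V)\le I$. Therefore

$$E_{\mathsf{sp}}(I,Q)\le D(QV'\|QV)\le t^2\max_x\chi^2\big(\pi_Y\|V(\cdot|x)\big).$$

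By Pinsker's inequality, the right side is at most a constant times $D(Q\|\pi_X)$. So $s^*>0$.

For part 3, the choice $W=Y$ and the inequality $I(X;Y)\le I(X;W)+I(X;Y|W)$ give $g(T_{XY})=[I_T(X;Y)-R]^+$. Condition (5) then says that, for all $T_{XY}\ll\pi_{XY}$,

$$R\ge\frac\alpha{\alpha-1}\big(H_T(Y)+\mathbb E_T\log V(Y|X)\big)-\frac1{\alpha-1}D(T_{X|Y}\|\pi_X|T_Y).$$

Maximizing over $T_{X|Y}$ and then over $T_Y$, each time by the Gibbs principle, gives the stated expression. ∎

### B. Proof of Theorem 4

Let all entries of $V$ be at least $e^{-L}$, so that $0\le\Delta_s\le nL$. Let $R>R^*$.

*Converse.* Fix $Q$ and $\zeta$ with $0<\zeta<f_s(Q)$. By Lemmas 1(1) and 2, the event $\{\Delta_s\ge n(f_s(Q)-\zeta)\}$ has $Q^n$-probability at least $\zeta/L-o(1)$. By the law of large numbers for the log-likelihood ratio, its $\pi_X^n$-probability is at least $e^{-nD(Q\|\pi_X)-o(n)}$. Hence

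$$e^{s\mathsf D_s}-1\ge\exp\big\{-n\big(D(Q\|\pi_X)-sf_s(Q)+s\zeta\big)-o(n)\big\}.$$

The exponent on the right is positive by (5). So no exponent larger than $E(R)$ is possible.

*Achievability.* Fix $R''\in(R',R^*)$. Let $\epsilon,\delta$ be given by Lemma 6(2) in Appendix B, for the input $\pi_X$ at $(R'',R_0)$. By (20) there, Pinsker's inequality and a diagonal argument, the exponent $\min\{\delta,\epsilon^2/2,E(R)\}$ is attainable. It remains to show that $E(R)\to0$ as $R\downarrow R^*$.

Lemma 2, applied to the codes of Lemma 6, shows that $f_s(Q)=0$ at $(R'',R_0)$ whenever $\|Q-\pi_X\|<\epsilon$. For $R$ near $R^*$, put $R_1:=2R^*-R\in(R'',R^*)$ and $t:=1-R_1/R$. Since $R_1<R^*$, some $Q$ violates (5) at $(R_1,R_0)$. This $Q$ has $\|Q-\pi_X\|\ge\epsilon$. By Lemma 1(3), at $(R,R_0)$ it satisfies

$$sf_s(Q)>D(Q\|\pi_X)-stL\ge\epsilon^2/2-stL.$$

For small $t$ the right side is positive, so $E(R)<stL$. This tends to zero. ∎

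## V. Conclusion and Future Work

For finite alphabets and fixed-length codes, we determined the optimal normalized Rényi divergence and the admissible region of distributed channel synthesis at every order. Cuff's region is unchanged for orders in $(0,1)$. At order one a support constraint enters, and above order one every input type contributes a constraint.

Two questions remain. We found the decay exponent only in the regime of Theorem 4, and not when typical inputs set the boundary. Also, our codes control one direction of the divergence at a time, so they do not give the region when both directions must vanish at an order above one.

## Appendix A: Achievability Proof of Theorem 1

By a diagonal argument, it suffices to use rates $(R+\eta,R_0)$ for arbitrary $\eta>0$. The encoder may choose among polynomially many codes and send the index of its choice at negligible cost in rate.

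We use the following consequence of Bernstein's inequality. If $N$ is a sum of independent $[0,1]$-valued variables, $\mu=\mathbb EN$, and $0<\gamma\le1$, then

$$\Pr\{|N-\mu|>\gamma\mu+n^2/\gamma\}\le2e^{-n^2/3}.\tag{12}$$

This bound survives a union over exponentially many events.

### A. Constant-Composition Codes

**Lemma 4.** *Fix $\mathcal W$, $(R,R_0)$ and $\eta>0$. For all large $n$ and all $n$-types $Q_{WX},Q_{WY}$ with the same $W$-marginal, there is an $(n,R,R_0)$ code with the following properties. For each $n$-type $T\in\mathcal C$, there are a set $\mathcal S_T\subseteq\mathcal T_{T_{XY}}$ and a function $P_T(\mathbf y|\mathbf x)\ge0$ vanishing off $\mathcal S_T$, such that $P\ge\sum_TP_T$ and*

$$\begin{gathered}|\mathcal S_T|\doteq e^{n(H_T(XY)-c(T))},\qquad \sum_{\mathbf y}P_T(\mathbf y|\mathbf x)\lesssim e^{-nI_T(X;Y|W)},\\ P_T(\mathbf y|\mathbf x)\doteq e^{n(c(T)-\ell(T)-H_T(Y|X))}\quad\text{on }\mathcal S_T.\end{gathered}\tag{13}$$

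*If $I(X;W)\le R-\eta$, then $P=\sum_TP_T$ on inputs of type $Q_X$. If $I_T(XY;W)\le R+R_0-\eta$, then $\mathcal S_T=\mathcal T_{T_{XY}}$.*

*Proof.* Draw codewords $\mathbf w_{mk}$ independently and uniformly from $\mathcal T_{Q_W}$. For $\mathbf x\in\mathcal T_{Q_X}$, let $N_k(\mathbf x)$ count the $m$ for which $(\mathbf w_{mk},\mathbf x)$ has type $Q_{WX}$. The encoder picks one of these uniformly, and acts arbitrarily if there is none. The decoder picks uniformly among the $S\doteq e^{nH(Y|W)}$ sequences $\mathbf y$ for which $(\mathbf w_{mk},\mathbf y)$ has type $Q_{WY}$.

For $(\mathbf x,\mathbf y)\in\mathcal T_{T_{XY}}$, let $N_T(\mathbf x,\mathbf y)$ count the $(m,k)$ for which $(\mathbf w_{mk},\mathbf x,\mathbf y)$ has type $T$. Let $\mathcal S_T=\{N_T\ge1\}$, and let $P_T$ be the sum of $e^{-nR_0}/(N_k(\mathbf x)S)$ over these $(m,k)$. The two counts have means

$$\mu\doteq e^{n(R-I(X;W))},\qquad\mu_T\doteq e^{n(R+R_0-I_T(XY;W))}.$$

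Use (12) with $\gamma=\frac12$ to fix a codebook for which no count violates the bound there. Then every count with mean at least $8n^2$ is nonzero, which gives the last two claims. Moreover, every nonzero count is $\doteq$ the larger of $1$ and its mean. Hence, on $\mathcal S_T$,

$$P_T\doteq\frac{\max\{1,\mu_T\}}{e^{nR_0}\max\{1,\mu\}\,S}.$$

The identities $[t]^+=t+[-t]^+$ and $I_T(Y;W|X)+H(Y|W)=H_T(Y|X)+I_T(X;Y|W)$ turn this into the last estimate in (13). Double counting gives $\sum_{\mathbf x,\mathbf y}N_T=\mu_T|\mathcal T_{T_{XY}}|$, and hence the size of $\mathcal S_T$. Finally, given $(\mathbf w_{mk},\mathbf x)$, the decoder produces joint type $T$ with probability $\doteq e^{-nI_T(X;Y|W)}$. ∎

Since $V^n(\mathbf y|\mathbf x)=e^{-n(H_T(Y|X)+d(T))}$ on $\mathcal T_{T_{XY}}$, we have

$$P_T/V^n\doteq e^{n(d(T)+c(T)-\ell(T))}\quad\text{on }\mathcal S_T.\tag{14}$$

We adopt the following convention for test distributions. Each $x\notin\operatorname{supp}Q$ is mapped by $Q_{W|X}$ to a new letter $w_x$, with $Q_{Y|W}(\cdot|w_x)=V(\cdot|x)$. This does not change $Q_{WXY}$.

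**Lemma 5.** *Let $\eta>0$, and evaluate $f_s$ and $g$ at $(R,R_0)$. For each of the following statements, there are $(n,R+\eta,R_0)$ codes for which it holds along every subsequence of blocklengths.*

1. *For a given $s\in(0,\infty]$: if $\hat T_{\mathbf x}\to Q$, then $\limsup\frac1n\Delta_s(\mathbf x)\le f_s(Q)$.*
2. *If $V^n(\mathbf y|\mathbf x)>0$ and $\hat T_{\mathbf{xy}}\to T_{XY}$, then $\limsup\frac1n\log\frac{V^n(\mathbf y|\mathbf x)}{P(\mathbf y|\mathbf x)}\le g(T_{XY})-d(T)$.*

*Proof.* For part 1, choose for each input type an $(n,R+\eta/2,R_0)$ code minimizing the largest $\Delta_s$ on that type class. The encoder announces the type and uses its code.

Suppose that types $Q_n$ converge to $Q$ and $f_s(Q)<\infty$. Take an optimal test distribution in (3). By finiteness and our convention, $Q_{W|X}(w|x)Q_{Y|W}(y|w)>0$ implies $V(y|x)>0$. Round $Q_nQ_{W|X}$ to a type $Q^{(n)}_{WX}$ with marginal $Q_n$. Then round $Q_W^{(n)}Q_{Y|W}$ to a type with marginal $Q_W^{(n)}$. In both steps, keep all zeros.

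Apply Lemma 4 to these types at rate $R+\eta/2$. For large $n$, we have $P=\sum_TP_T$ and $\ell(T)=I_T(X;Y|W)$, and the larger rate only decreases $c(T)$. For finite $s$, (13) and (14) give

$$e^{s\Delta_s(\mathbf x)}\lesssim\sum_T\sum_{\mathbf y}P_T\,(P_T/V^n)^s\lesssim\max_T\exp\big\{ns\big(d(T)+c(T)-\beta I_T(X;Y|W)\big)\big\}.$$

For $s=\infty$, (14) alone gives the same bound on $\frac1n\Delta_s$. All these $T$ satisfy $T_{XY}\ll\pi_{XY}$, and $d$ is continuous on such distributions. Their limit points lie in $\mathcal C$. This proves part 1.

For part 2, choose for each joint type an $(n,R+\eta/2,R_0)$ code maximizing the least $P(\mathbf y|\mathbf x)$ on that type class. The encoder uses one of these codes uniformly at random and announces which. Suppose that joint types converge to $T_{XY}$. Extend them to types converging to an optimizer in the definition of $g(T_{XY})$. At rate $R+\eta/2$, Lemma 4 eventually gives $c=0$ and covers the whole type class. Now use (14). ∎

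### B. Completion of the Proof

*Case $s>0$.* There are polynomially many input types, and type $Q$ has probability at most $e^{-nD(Q\|\pi_X)}$. Take the type with the largest contribution to $\mathsf D_s$, and pass to a convergent subsequence. Lemma 5(1) gives $\limsup\frac1n\mathsf D_s\le F_s$.

*Case $s=0$.* We may assume $R\ge R_{\mathsf z}$. Fix $s'>0$. The choice $W=Y$ shows that $f_{s'}(Q)<\infty$ for every $Q$. By compactness, the codes of Lemma 5(1) then have $P(\cdot|\mathbf x)\ll V^n(\cdot|\mathbf x)$ for all $\mathbf x$ when $n$ is large. Thus

$$\max_{\mathbf x}\Delta_0(\mathbf x)=O(n).\tag{15}$$

Since $\Delta_0\le\Delta_{s'}$, the law of large numbers gives $\limsup\frac1n\mathsf D_0\le f_{s'}(\pi_X)$. Let $s'\downarrow0$ and use Lemma 1(4).

*Case $s\in(-1,0)$.* Round a minimizer in (4) to a type $T$, keeping its zeros. By (13) and (14),

$$e^{s\mathsf D_s}\ge\sum_{\mathcal S_T}\pi_{XY}^n\,(P_T/V^n)^{1+s}\gtrsim\exp\big\{n\big(s\,d(T)+s\,c(T)-(1+s)\ell(T)-D(T_X\|\pi_X)\big)\big\}.$$

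Take logarithms and divide by $ns<0$.

*Case $s<-1$.* For finite $s$,

$$e^{|s|\mathsf D_s}=\sum_{\mathbf x,\mathbf y}\pi_{XY}^n\,(V^n/P)^{|s|-1},\tag{16}$$

while $\mathsf D_{-\infty}=\log\max V^n/P$. A joint type has probability at most $e^{-n(d(T)+D(T_X\|\pi_X))}$. Apply Lemma 5(2) to the dominant joint type to get $\limsup\frac1n\mathsf D_s\le F_s$. ∎

## Appendix B: Proof of Theorem 2

Theorem 1 gives $\mathcal R_{1+s}\subseteq\widetilde{\mathcal R}_{1+s}\subseteq\{F_s=0\}$, and (5) restates $F_s=0$. By a diagonal argument, it remains only to prove the claim of exponential decay.

### A. A Pointwise Accurate Code

**Lemma 6.** *Let a test distribution satisfy $Q_{XY}=QV$, $I(X;W)<R$ and $I(XY;W)<R+R_0$.*

1. *There are $\epsilon,\delta>0$ and $(n,R,R_0)$ codes such that, for large $n$, $P(\mathbf y|\mathbf x)\ge(1-e^{-n\delta})V^n(\mathbf y|\mathbf x)$ whenever $\|\hat T_{\mathbf{xy}}-QV\|\le\epsilon$.*
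2. *If $s\in(0,\infty]$ and $\Gamma_s<R+R_0$, they can be chosen so that also $\Delta_s(\mathbf x)\le e^{-n\delta}$ whenever $\|\hat T_{\mathbf x}-Q\|\le\epsilon$.*

*Proof.* Choose $\eta>0$ so that each assumed strict inequality has slack at least $6\eta$. Choose a full-support distribution $q$ on $\mathcal W$ with $D(Q_W\|q)\le\eta$. Define the truncated kernels

$$\begin{aligned}a(\mathbf w|\mathbf x)&:=Q_{W|X}^n(\mathbf w|\mathbf x)\,1\{\|\hat T_{\mathbf{wx}}-Q_{WX}\|\le2\epsilon\},\\ b(\mathbf y|\mathbf w)&:=Q_{Y|W}^n(\mathbf y|\mathbf w)\,1\{\|\hat T_{\mathbf{wy}}-Q_{WY}\|\le3\epsilon\}.\end{aligned}$$

We consider only inputs with $\|\hat T_{\mathbf x}-Q\|\le\epsilon$. By our convention, the untruncated kernels compose to $V^n$, so $\sum_{\mathbf w}ab\le V^n$.

For small $\epsilon$, continuity gives

$$a/q^n\le e^{n(I(X;W)+2\eta)},\qquad b\le e^{n(\eta-H(Y|W))}.$$

In part 2, we also have, for $a(\mathbf w|\mathbf x)>0$ and large $n$,

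$$\Big(\sum_{\mathbf y}b(\mathbf y|\mathbf w)V^n(\mathbf y|\mathbf x)^{-s}\Big)^{1/s}\le e^{n(\Gamma_s-I(X;W)+H(Y|W)+\eta)}.\tag{17}$$

For $s=\infty$, the left side means the maximum of $1/V^n$ over $b>0$. To prove (17), split the sum by the type $T$ of $(\mathbf w,\mathbf x,\mathbf y)$. Each type has $b$-mass at most $e^{-nI_T(X;Y|W)}$. Those of positive mass satisfy $T_{XY}\ll\pi_{XY}$ and approach $\mathcal C$ as $\epsilon\to0$. So (17) follows from (6).

Fix such an $\epsilon$. By Hoeffding's inequality, there is $\delta_1\in(0,\eta/3]$ such that, with $\gamma:=e^{-n\delta_1}$ and for large $n$:

- $\sum_{\mathbf w}a(\mathbf w|\mathbf x)\ge1-\gamma$;
- $\sum_{\mathbf y}b(\mathbf y|\mathbf w)\ge1-\gamma$ if $a(\mathbf w|\mathbf x)>0$;
- $\sum_{\mathbf w}ab\ge(1-\gamma)V^n$ if $\|\hat T_{\mathbf{xy}}-QV\|\le\epsilon$.

For the last bound, apply Hoeffding's inequality to the memoryless posterior of $\mathbf w$ given $(\mathbf x,\mathbf y)$.

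Draw codewords $\mathbf w_{mk}$ independently from $q^n$, and put

$$\begin{aligned}S_k(\mathbf x)&:=e^{-nR}\sum_m\frac{a(\mathbf w_{mk}|\mathbf x)}{q^n(\mathbf w_{mk})},\\ \widehat P(\mathbf y|\mathbf x)&:=e^{-n(R+R_0)}\sum_{m,k}\frac{a(\mathbf w_{mk}|\mathbf x)\,b(\mathbf y|\mathbf w_{mk})}{q^n(\mathbf w_{mk})},\\ \theta&:=e^{n(I(X;W)-H(Y|W)-R-R_0+4\eta)}.\end{aligned}$$

Including the prefactors, the summands of $S_k$ are at most $e^{-n\eta}$, and those of $\widehat P$ are at most $\theta e^{-n\eta}$. Since $n^2e^{-n\eta}\le\gamma^2$ for large $n$, (12) provides a codebook such that, for all $k,\mathbf x,\mathbf y$,

$$S_k(\mathbf x)=1+O(\gamma),\qquad\Big|\widehat P-\sum_{\mathbf w}ab\Big|\le\gamma(V^n+\theta).\tag{18}$$

The encoder chooses $m$ with probability proportional to $a(\mathbf w_{mk}|\mathbf x)/q^n(\mathbf w_{mk})$. The decoder chooses $\mathbf y$ with probability proportional to $b(\mathbf y|\mathbf w_{mk})$. Both normalizing factors, $S_k(\mathbf x)$ and $\sum_{\mathbf y}b$, are $1+O(\gamma)$. So $P=(1+O(\gamma))\widehat P$.

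For part 1, we may assume $V^n(\mathbf y|\mathbf x)>0$. Then $V^n\ge e^{-n(H(Y|X)+\eta)}$ if $\epsilon$ was chosen small enough. Since $I(X;W)-H(Y|W)=I(XY;W)-H(Y|X)$, we get $V^n\ge\theta$. Now (18) gives $P\ge(1-O(\gamma))V^n$.

For part 2, (18) gives

$$P\le(1+O(\gamma))\max\{V^n,\theta\}.\tag{19}$$

Also, $P(\cdot|\mathbf x)$ is a mixture of normalized kernels $b(\cdot|\mathbf w)$ with $a(\mathbf w|\mathbf x)>0$. For finite $s$, (17) and (19) yield

$$e^{s\Delta_s(\mathbf x)}\le(1+O(\gamma))\Big(1+\theta^s\sum_{\mathbf y}P\,(V^n)^{-s}\Big)\le(1+O(\gamma))(1+2e^{-ns\eta}).$$

For $s=\infty$, (17) shows that $V^n\ge\theta$ wherever $P>0$, so (19) suffices. ∎

### B. Exponential Achievability

Let $F_s(R,R_0)=0$. Fix $\eta>0$, and take $\lambda$ from Lemma 1(3). Since $\eta$ is arbitrary, we may use communication rate $R+3\eta$.

*Case $s\in(0,\infty)$.* Since $f_s(\pi_X)=0$, Lemma 1(2) shows that Lemma 6(2) applies to $\pi_X$ at $(R+\eta,R_0)$. Here we use that $\Gamma_s\ge I(XY;W)$, as seen by taking $T=Q_{WXY}$ in (6). Use that code for inputs with type within $\epsilon$ of $\pi_X$, and the code of Lemma 5(1) for the others. This combination gives

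$$\mathsf D_s\le O(e^{-n\delta})+\exp\Big\{-n\inf_{\|Q-\pi_X\|\ge\epsilon}\big(D(Q\|\pi_X)-sf_s(Q)\big)+o(n)\Big\},\tag{20}$$

where $f_s$ is evaluated at the pair to which Lemma 5 is applied. We apply it to $(R+\eta,R_0)$. There $sf_s(Q)\le(1-\lambda)D(Q\|\pi_X)$, so the infimum is at least $\lambda\epsilon^2/2$.

*Case $s=\infty$.* Now $f_\infty(Q)=0$ for every $Q$, so Lemma 6(2) applies to every $Q$. Finitely many of the resulting neighborhoods cover the simplex. The encoder uses the code of a neighborhood containing the input type.

*Case $s=0$.* By Lemma 1(4), Lemma 6(2) applies to $\pi_X$ at $(R+\eta,R_0)$ for some $s'>0$. Use it on typical inputs, where $\Delta_0\le\Delta_{s'}\le e^{-n\delta}$. The other inputs have exponentially small probability, and we use a code satisfying (15) on them.

*Case $s\in(-1,0)$.* Lemma 6(1), applied to $\pi_X$, gives

$$e^{s\mathsf D_s}\ge(1-e^{-n\delta})\,\pi_{XY}^n\{\|\hat T_{\mathbf{xy}}-\pi_{XY}\|\le\epsilon\}.$$

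The right side tends to one exponentially fast.

*Case $s\in(-\infty,-1)$.* Since $g(\pi_{XY})=0$, Lemma 6(1) applies to $\pi_X$ at $(R+\eta,R_0)$. The encoder uses that code with probability $1-e^{-n\kappa}$, for a small $\kappa>0$. Otherwise it uses the code of Lemma 5(2) for $(R+\eta,R_0)$. Pairs with type within $\epsilon$ of $\pi_{XY}$ contribute at most $1+O(e^{-n\delta}+e^{-n\kappa})$ to (16). By (5) and Lemma 1(3), the exponential growth rate of the remaining contribution is at most

$$|s|\kappa-\lambda\inf_{\|T_{XY}-\pi_{XY}\|\ge\epsilon}\big(|s|\,d(T)+D(T_X\|\pi_X)\big)\le|s|\kappa-\lambda\epsilon^2/2.$$

This is negative for small $\kappa$.

*Case $s=-\infty$.* Now $g(QV)=0$ for every $Q$. Cover the simplex by finitely many balls of radii $\epsilon_j/2$ around points $Q_j$, with $\epsilon_j$ given by Lemma 6(1). Choose among their codes according to the input type, and mix with the code of Lemma 5(2) as above. Put $\epsilon=\min_j\epsilon_j/2$.

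If $\|\hat T_{\mathbf{xy}}-\hat T_{\mathbf x}V\|\le\epsilon$, then $P/V^n$ is at least one minus an exponentially small term. All other pairs have $d\ge\epsilon^2/2$. For them, uniformly,

$$\tfrac1n\log(V^n/P)\le\kappa-\lambda\epsilon^2/2+o(1),$$

which is negative for small $\kappa$. ∎

## Appendix C: Proof of Lemma 1

For $s>0$ and $T\in\mathcal C$, put $\phi(T):=d(T)-\beta I_T(X;Y|W)$, and let $A_s:=\max_{\mathcal C}\phi$. Expanding the entropies gives

$$\phi(T)=\mathbb E_T\log\frac1V+I(X;W)-H(Y|W)-\frac1sI_T(X;Y|W)-I_T(XY;W).\tag{21}$$

Hence the inner maximum in (3) equals

$$\max\{A_s,\ \Gamma_s-R-R_0\}.\tag{22}$$

Every $T\in\mathcal C$ satisfies $T\ll Q_{WXY}$ and $I_T(X;Y|W)=D(T\|Q_{WXY})$.

*Part 1.* For $f_0$, $g$ and $s\in(-1,0)$, reweight the letters of $W$ while preserving the $(X,Y)$-marginal, $H(X|W)$, $H(Y|W)$ and $H(XY|W)$. These are $|\mathcal X||\mathcal Y|+2$ averages, so Carathéodory's theorem gives the cardinality bound.

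Let $s\in(0,\infty)$, and take a test distribution for which (22) is finite. Both $I_T(X;Y|W)$ and $I_T(XY;W)$ are convex on $\mathcal C$, so (21) shows that $\phi$ is concave. A maximizer $T^*$ has the same support as $Q_{WXY}$. Otherwise, moving a fraction $t$ of the way towards $Q_{WXY}$ would gain order $t\log\frac1t$ in the term with $I_T(X;Y|W)$, and lose only $O(t)$ in the other terms.

So $T^*$ is optimal exactly because it is stationary. Stationarity says that, for each $w$,

$$\log\frac{T^*_{XY}(x,y)}{V(y|x)}-\beta\log T^*(x,y|w)$$

is a function of $x$ plus a function of $y$ on the support of $Q_{XY|W=w}$. This condition involves the weights $Q_W$ only through $T^*_{XY}$. Reweight the letters while preserving $T^*_{XY}$, $H(X|W)$, $I_{T^*}(X;Y|W)$ and $\Gamma_s$. For fixed $Q$, all of these are averages over $w$, so at most $|\mathcal X||\mathcal Y|+3$ letters are needed. The reweighted $T^*$ is still stationary, hence optimal by concavity. Thus (22) and $I(X;W)$ are unchanged.

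The objectives at $s$ and at $\infty$ differ by at most $\frac1s\log|\mathcal X|$. So the cardinality bound extends to $s=\infty$.

Next, the inner maximum in (3) is lower semicontinuous in the test distribution and the rates. Indeed, let $Q^{(j)}\to Q_{WXY}$ and $T\in\mathcal C$. There are $\epsilon_j\to0$ such that the $WX$- and $WY$-marginals of $(1-\epsilon_j)T$ are bounded by those of $Q^{(j)}$. Adding any coupling of the remainders gives couplings of $Q^{(j)}$ that converge to $T$, and $d$ is lower semicontinuous. Compactness now gives attainment and lower semicontinuity for all the minima. Suprema preserve lower semicontinuity, and monotonicity is clear from the definitions.

*Part 2.* Taking $T=Q_{WXY}$ gives $A_s\ge d(Q_{WXY})\ge0$. If $Q_{XY}=QV$, data processing gives $d(T)\le D(T\|Q_{WXY})$. Since $\beta\ge1$, it follows that $A_s=0$. Now use (22).

*Part 3.* Mix two test distributions for $Q$, using a flag that is independent of $X$ and included in $W$. Then $I(X;W)$ and $\Gamma_s$ equal the averages of their two values. By convexity of $d$, the value of $A_s$ is at most the average.

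For the first claim, give weight $\lambda$ to the choice $W=X$, $Q_{Y|W}=V$. It has $A_s=0$ and $I(X;W)=\Gamma_s=H(Q)\le\eta/\lambda$. The claim follows from (22). For $g$, mix in $W=X$ in the same way, with a flag independent of $(X,Y)$.

For the second claim, give weight $t$ to constant $W$ and $Y$. This choice has $I(X;W)=0$ and $A_s,\Gamma_s\le L$.

*Part 4.* Clearly $f_s\ge f_0$. Fix a test distribution with $d(Q_{WXY})<\infty$. As $s\downarrow0$, the coefficient of the penalty $D(T\|Q_{WXY})$ in (3) and (6) tends to infinity. The other terms are continuous on the compact set $\mathcal C$. So both maxima tend to their values at $T=Q_{WXY}$, which proves both limits. ∎

## Appendix D: Proof of Theorem 5

### A. Achievability

Let $Q_{W|X}$ and $Q_{Y|W}$ be binary symmetric channels with crossover probabilities $a$ and $b$. Then $Q_{XY}=QV$ for every $Q$. For uniform $Q$, the two bounds in the theorem are $I(X;W)$ and $\Gamma_s$. For general $Q$,

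$$\Gamma_s=I(X;W)-\beta h(b)+\max_{T\in\mathcal C}\Big\{\mathbb E_T\log\frac1V+\frac1sH_T(Y|XW)\Big\}.$$

The maximand is concave in $T$, and the constraints are linear in $(Q,T)$. So $\Gamma_s$, like $I(X;W)$, is concave in $Q$. By symmetry, both are largest at the uniform input. Lemma 1(2) then gives $f_s(Q)=0$ for every $Q$, and Theorem 2 applies.

### B. A Convexity Lemma

Use the alphabet $\{\pm1\}$, and put $\rho=1-2p=\tanh\omega$. Then $V(y|x)=e^{\omega xy}/(2\cosh\omega)$. For $u,v\in[-1,1]$, define

$$\psi(u,v):=\max_{\mathbb EX=u,\ \mathbb EY=v}\Big\{-\omega\,\mathbb E[XY]-\frac1sI(X;Y)\Big\}.$$

**Lemma 7.** *The function $\psi$ is $\omega$-Lipschitz in each variable and satisfies $\psi(u,v)\ge\psi(|u|,|v|)$. On $[0,1]^2$, it is a convex function of $(u^2,v^2)$.*

*Proof.* By continuity, and by uniform convergence as $s\to\infty$, we may assume $s<\infty$ and $|u|,|v|<1$. Put $r=\tanh(s\omega)$. The maximizer is proportional to $(1-rxy)(1+\sigma x)(1+\tau y)$ for some $\sigma,\tau\in(-1,1)$. Direct calculation gives

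$$u=\frac{\sigma-r\tau}{1-r\sigma\tau},\qquad v=\frac{\tau-r\sigma}{1-r\sigma\tau},\qquad\operatorname{Cov}(X,Y)=-\frac{r(1-\sigma^2)(1-\tau^2)}{(1-r\sigma\tau)^2}.$$

Its squared correlation coefficient is

$$\kappa^2=\frac{r^2(1-\sigma^2)(1-\tau^2)}{(1-r^2\sigma^2)(1-r^2\tau^2)}.$$

Let $\Sigma$ be its covariance matrix. The maximizers form an exponential family with natural parameters $(\operatorname{artanh}\sigma,\operatorname{artanh}\tau)$. Legendre duality therefore gives

$$\begin{gathered}-s\psi_u=\operatorname{artanh}\sigma-\operatorname{artanh}u=\operatorname{artanh}(r\tau),\qquad-s\psi_v=\operatorname{artanh}(r\sigma),\\ -s\nabla^2\psi=\Sigma^{-1}-\operatorname{diag}\Big(\frac1{1-u^2},\frac1{1-v^2}\Big).\end{gathered}$$

The Lipschitz bound follows. Since the covariance is negative, $\psi_{uv}<0$. Hence, for $u,v\ge0$,

$$\psi(u,v)+\psi(-u,-v)\le\psi(u,-v)+\psi(-u,v).$$

Together with $\psi(-u,-v)=\psi(u,v)$, this proves the second claim.

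Now let $u,v>0$. Then $\sigma>r\tau$ and $\tau>r\sigma$, so $\sigma,\tau>0$. Convexity in $(u^2,v^2)$ means $\nabla^2\psi\succeq\operatorname{diag}(\psi_u/u,\psi_v/v)$. Put

$$p_1=\frac{1-u^2}u\operatorname{artanh}(r\tau),\qquad p_2=\frac{1-v^2}v\operatorname{artanh}(r\sigma).$$

The condition becomes $\operatorname{diag}\big(\frac{1+p_1}{1-u^2},\frac{1+p_2}{1-v^2}\big)\succeq\Sigma^{-1}$. After inverting both sides, it is equivalent to

$$\frac{p_1}{1+p_1}\cdot\frac{p_2}{1+p_2}\ge\kappa^2.\tag{23}$$

Let $z=r\tau$, so that $\sigma=(u+z)/(1+uz)$. Since $\operatorname{artanh}z\ge z$,

$$\frac{p_1}{1+p_1}\ge\frac{z(1-u^2)}{u+z(1-u^2)}\ge\frac{z(1-u^2)}{(u+z)(1+uz)}=\frac{r\tau}\sigma\cdot\frac{1-\sigma^2}{1-r^2\tau^2}.$$

Multiplying by the symmetric bound for $p_2$ gives (23). ∎

### C. Converse

Let $(R,R_0)\in\mathcal R_{1+s}$. Then $f_s(\pi_X)=0$, so we may take the test distribution of Lemma 1(2). Put $u_W=\mathbb E[X|W]$, $v_W=\mathbb E[Y|W]$, and

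$$\varphi(u):=\log2-h\Big(\frac{1-u}2\Big)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.$$

Then $\mathbb E[u_Wv_W]=\rho$, and

$$R\ge\mathbb E\varphi(u_W),\qquad R+R_0\ge\Gamma_s=\log\cosh\omega+\mathbb E\big[\varphi(u_W)+\varphi(v_W)+\psi(u_W,v_W)\big].$$

As in Wyner's treatment of the binary source [4], we pass to root mean squares. Let $\bar u=(\mathbb Eu_W^2)^{1/2}$ and $\bar v=(\mathbb Ev_W^2)^{1/2}$. By Lemma 7 and Jensen's inequality, both rate bounds remain true with $(u_W,v_W)$ replaced by $(\bar u,\bar v)$. By the Cauchy–Schwarz inequality, $\bar u\bar v\ge\rho$.

Now decrease $\bar v$ to $\rho/\bar u$, which is at least $\rho$. For $v\ge\rho$, we have $\varphi'(v)=\operatorname{artanh}v\ge\omega$. Since $\psi$ is $\omega$-Lipschitz in $v$, the second bound does not increase. With $a=(1-\bar u)/2$ and $b=(1-\rho/\bar u)/2$, the two bounds are those of the theorem. ∎
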